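\documentclass[aps,floats]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Level repulsion and overlap of eigenstates for Gaussian Anderson models: \\
the optimal Minami bound and a converse to Minami's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Anderson models on $N$ sites with independent Gaussian on-site energies of fixed variance and an arbitrary Hermitian hopping matrix. We study any non-empty limit of their level statistics on the energy scale $1/N$, with no hypothesis of localization or delocalization. Conditionally on the limiting density of levels, the factorial moments of the number of levels in an interval never exceed their Poisson values. The normalized two-level correlation has a value $R_0\in[0,1]$ at zero separation, and $1-R_0$ is exactly a limiting mean overlap between the probability densities of nearby eigenstates. Every value of $R_0$ occurs. The statistics is Poisson (given the density) if and only if $R_0=1$, if and only if nearby eigenstates have asymptotically disjoint supports. We then determine what the ratio $Y_{nm}/\sqrt{Y_{nn}Y_{mm}}$ of density correlations, which gives the repulsion exponent in the Dyson Brownian Motion approach of Monthus [arXiv:1510.08322], says about Poisson statistics. Its vanishing for all nearby pairs does imply Poisson statistics. The converse fails as badly as possible: we construct a model with Poisson statistics in which the ratio tends to its maximal value one.
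\end{abstract}

\maketitle

\section{Introduction}

The usual explanation of level statistics in disordered systems is that two levels repel when their eigenstates occupy the same sites, and ignore each other otherwise. Chalker, Lerner and Smith \cite{cls} made this idea quantitative by adapting the Brownian motion of Dyson \cite{dyson}. With the same approach, Monthus \cite{monthus} obtained for the exponent of the spacing distribution $P(s)\propto s^\beta$ the heuristic formula
\begin{equation}
\beta_{nm}=\frac{2y_{nm}}{1-y_{nm}},\qquad
y_{nm}=\frac{Y_{nm}}{\sqrt{Y_{nn}Y_{mm}}},\qquad
Y_{nm}=\sum_{j=1}^N|\phi_n(j)|^2|\phi_m(j)|^2 .
\label{monthus}
\end{equation}
(In \cite{monthus} all the $Y_{nn}$ are taken equal. We have symmetrized the ratio so that $0\le y_{nm}\le1$.) Poisson statistics should correspond to $y_{nm}\to0$.

On the rigorous side, localization implies Poisson statistics by the theorems of Molchanov \cite{molchanov} and Minami \cite{minami}. Repulsion has been proved in particular models, such as Wigner matrices \cite{esy}, chains with vanishing disorder \cite{kvv} and, in a recent preprint, the weakly disordered random regular graph \cite{rrg}. For an arbitrary hopping matrix, the available information is the Wegner--Minami bound \cite{wegner,minami,gv,bhs,cgk}. It states that the number $\cN$ of levels in an interval of length $L/N$ obeys
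\begin{equation}
\E[\cN(\cN-1)\cdots(\cN-k+1)]\le(\rho_0L)^k ,
\label{minami}
\end{equation}
where $\rho_0$ is the maximum of the density of the on-site energies. This constant can be much larger than the density of states, so Eq.~\ref{minami} leaves room for a strong attraction of levels. Germinet and Klopp \cite{gk} have brought the density of states into such bounds in the localized regime. We know of no earlier general result in the converse direction, from Poisson statistics to the eigenstates.

Here we replace $\rho_0$ by the actual density of levels, in the thermodynamic limit and for every hopping matrix, and we identify the case of equality. We also express the two-level correlation at zero separation exactly through an overlap of eigenstates. For a superposition of independent random matrix sectors and of Poisson levels, this expression reduces to the formula $P(0)=1-\sum_ap_a^2$ of Berry and Robnik \cite{br}, but no decomposition into sectors is assumed. Finally we prove one direction of the criterion $y_{nm}\to0$ and disprove the other.

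Our starting point is the proof of Eq.~\ref{minami} by Combes, Germinet and Klein \cite{cgk}, which combines the average over one on-site energy with interlacing. The constant $\rho_0$ enters there as a bound on a random weight. The main new step is that this weight can be replaced exactly by its average over energy. The scaling limit of the self-energy is taken as in Aizenman and Warzel \cite{aw}. We also borrow two ideas from random matrix theory: averaging of fluctuations over sites \cite{eyy}, and the control of diagonal matrix elements by a trace with two resolvents \cite{ces}.

Section \ref{sec_results} defines the observables and states the results. Section \ref{sec_palm} describes the spectrum as seen from one of its levels. This description is applied to level repulsion in section \ref{sec_rep} and to the ratio $y_{nm}$ in section \ref{sec_y}. After the conclusion in section \ref{sec_concl}, Appendix \ref{app_lem} proves two lemmas and Appendix \ref{app_ex} constructs the examples.

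\section{Local statistics of Anderson models}
\label{sec_results}

\subsection{Hamiltonian and rescaled energies}

Let
\begin{equation}
H=H_0+\sum_{j=1}^Nh_j|j\rangle\langle j| ,
\end{equation}
where the $h_j$ are independent centered Gaussian variables of fixed variance $W^2$. Their density is denoted by $\rho$, and $\rho_0=\rho(0)$. The Hermitian matrix $H_0$ may depend on $N$ in any way, and may be random if it is independent of the $h_j$. The reference energy is absorbed in $H_0$. The spectrum is almost surely simple, since its discriminant is a non-zero polynomial in the $h_j$. We denote by $\phi_n$ the normalized eigenstates, by $e_n=NE_n$ the rescaled levels, and we set $\Xi_N=\sum_n\delta_{e_n}$.

Adding $x/N$ to every $h_j$ translates $\Xi_N$ by $x$, and changes the law of the disorder in total variation by at most
\begin{equation}
\frac{|x|}{W\sqrt N}.
\label{tv}
\end{equation}
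By Eq.~\ref{minami} the processes $\Xi_N$ are tight, and all moments of their local counts are bounded. We work along any sequence of sizes for which $\Xi_N$ converges in law to a point process $\Xi$. This process is stationary by Eq.~\ref{tv}, so it has a density
\begin{equation}
\nu=\lim_{L\to\infty}\frac{\Xi([0,L])}{L}.
\end{equation}
We assume $\E\nu>0$. The density is allowed to be random, and \emph{Poisson} always means Poisson of intensity $\nu$ conditionally on $\nu$.

The normalized two-level correlation is the measure
\begin{equation}
R(J)=\frac1{\E\nu^2}\,\E\sum_{x\in\Xi\cap[0,1]}(\Xi-\delta_x)(x+J),
\qquad\text{and}\qquad R_0=\lim_{s\downarrow0}\frac{R([0,s])}{s}.
\end{equation}
When $\nu$ is deterministic, the fraction of nearest-neighbor spacings smaller than $s/\nu$ is $R_0s+o(s)$, because triples contribute $O(s^2)$ by Eq.~\ref{minami}. Thus $R_0$ is the usual $P(0)$.

\subsection{The overlap matrix}

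For $t\ge1$ we define
\begin{equation}
O_{nm}(t)=\sum_j\min\left(|\phi_n(j)|^2,\;t\,|\phi_m(j)|^2\right)\in[0,1].
\end{equation}
The number $1-O_{nm}(1)$ is the total variation distance between the two probability densities. For large $t$, $O_{nm}(t)$ is the weight of $\phi_n$ on the sites where $\phi_m$ is not negligible in comparison. Let $\sum^{L}_{n\ne m}$ denote the sum over ordered pairs of distinct levels in $[0,L]$. The mean overlap is
\begin{equation}
\overline O=\lim_{L\to\infty}\ \lim_{t\to\infty}\ \lim_{N\to\infty}\
\frac{1}{L^2\,\E\nu^2}\,\E\sum^{L}_{n\ne m}O_{nm}(t).
\label{obar}
\end{equation}
Here $L$ and $t$ are integers, and we pass to a further subsequence on which the innermost limits exist. The existence of the other two limits is part of the result.

\subsection{Results}

All four theorems refer to the setting above.

\medskip\noindent{\bf Theorem 1 (optimal Minami bound).} {\it For $\cN=\Xi([0,L])$, every $L>0$ and every $k\ge1$,}
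\begin{equation}
\E[\cN(\cN-1)\cdots(\cN-k+1)\,|\,\nu]\le(\nu L)^k .
\label{sharp}
\end{equation}
In particular the number variance, conditionally on $\nu$, never exceeds the Poisson one.

\medskip\noindent{\bf Theorem 2 (correlation at zero separation).} {\it The limits $R_0$ and $\overline O$ exist, $R(J)\ge R_0|J|$ for every Borel set $J$, and
\begin{equation}
R_0=1-\overline O .
\label{exact}
\end{equation}
Every value $R_0\in[0,1]$ occurs for a deterministic $H_0$ of bounded norm.}

\medskip\noindent{\bf Theorem 3 (the two extreme cases).} {\it The following statements are equivalent:

(a) $\Xi$ is Poisson;

(b) $\E[\cN(\cN-1)]=L^2\,\E\nu^2$ for one value of $L>0$;

(c) $R_0=1$;

(d) $\E\sum^L_{n\ne m}O_{nm}(1)\to0$ for every $L$.

\noindent At the other extreme, $R_0=0$ if and only if $\lim_t\lim_N\E\sum^L_{n\ne m}(1-O_{nm}(t))=0$ for every $L$.}

\medskip\noindent{\bf Theorem 4 (the ratio of density correlations).} {\it If $\E\sum^L_{n\ne m}y_{nm}\to0$ for every $L$, then $\Xi$ is Poisson. On the other hand, there are deterministic Hermitian matrices $H_0$ for which $\Xi$ is Poisson with a deterministic positive density, while $\E\sum^L_{n\ne m}(1-y_{nm})\to0$ for every $L$.}

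\medskip The examples in Theorems 2 and 4 have complex long-range hopping. In the second one the norm of $H_0$ grows with $N$.

\section{The spectrum seen from one of its levels}
\label{sec_palm}

\subsection{Reminder on the dependence on a single on-site energy}

Let $G(z)=(H-z/N)^{-1}$, and let $H^{(j)}$ be the matrix $H$ with the site $j$ removed. The Schur formula gives
\begin{equation}
G_{jj}(z)=\frac1{h_j-S_j(z)},\qquad
\det(NH-z)=N\,(h_j-S_j(z))\det(NH^{(j)}-z).
\label{schur}
\end{equation}
The self-energy $S_j$ is a real rational function which maps the upper half-plane $\C^+$ into itself. It does not depend on $h_j$, and neither do the ratios $G_{jk}/G_{jj}$ and $G_{kj}/G_{jj}$.

The levels with $\phi_n(j)\ne0$ are the solutions of $S_j(e)=h_j$, and $|\phi_n(j)|^2=1/(NS_j'(e_n))$. Let $H_{j,x}$ be the \emph{tuned} Hamiltonian in which $h_j$ is replaced by $S_j(x)$, so that $x$ is a level. The change of variables $h_j=S_j(x)$ on each branch of $S_j$ gives, for any function $F\ge0$,
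\begin{equation}
\E\sum_n\sum_j|\phi_n(j)|^2F(H,j,e_n)
=\frac1N\sum_j\int dx\;\E\left[\rho(S_j(x))\,F(H_{j,x},j,x)\right].
\label{tune}
\end{equation}
Since $H-H_{j,x}$ has rank at most one, the two matrices have the same number of levels in any interval, up to one. Bounding the weight $\rho(S_j(x))$ by $\rho_0$ then gives Eq.~\ref{minami} by induction on $k$ \cite{cgk}.

For a continuous function $g$ on $\R$ which vanishes at infinity, we write $\tilde g$ for its harmonic extension. It is continuous on the compact set $\overline{\C^+}=\C^+\cup\R\cup\{\infty\}$. By Eq.~\ref{schur},
\begin{equation}
\int dh_j\,g(h_j)\Im G_{jj}(z)=\pi\tilde g(S_j(z)).
\label{poisson}
\end{equation}

\subsection{Thermodynamic limit}

Choose the site $j$ uniformly at random. Write $S_N=S_j$, and let $\Pi_N$ be the counting measure of the eigenvalues of $NH^{(j)}$. The normalized self-energy has the Herglotz representation
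\begin{equation}
U_N(z)=\frac{S_N(z)-\Re S_N(i)}{\Im S_N(i)}=\int\frac{1+pz}{p-z}\,d\sigma_N(p),
\label{herglotz}
\end{equation}
where $\sigma_N$ is a probability measure on $\R\cup\{\infty\}$ carried by $\Pi_N$ and $\infty$. The quadruple $(\Xi_N,\Pi_N,\sigma_N,S_N(i))$ is tight, because $\Pi_N$ interlaces $\Xi_N$ and the last two entries belong to compact spaces. We pass to a subsequence on which it converges in law, and we use the Skorokhod representation to make the convergence almost sure.

The limit $U$ of $U_N$ is meromorphic and non-constant, and the convergence is locally uniform away from the limit $\Pi$ of $\Pi_N$. The poles of $U$ are simple and belong to $\Pi$, and $U'>0$ on the rest of the real axis. We decompose
\begin{equation}
\Pi=\Pi_0+\Pi_1,\qquad \Pi_1=\text{poles of }U ,
\end{equation}
and we set $V_x=\{x'\ne x: U(x')=U(x)\}$. The points of $V_x\cup\{x\}$ interlace with those of $\Pi_1$.

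On $\C^+$, the functions $S_N$ converge to a limit $S$. Either $S=\Re S(i)+U\Im S(i)$, which is a real constant when $\Im S(i)=0$, or $S\equiv\infty$. In both cases $\rho(S_N(x))\to\rho(S(x))$ locally in $L^1(dx)$. In the second case this holds because the Poisson integral of $\rho(S_N(x))$ at the point $i$ equals $\tilde\rho(S_N(i))$, which tends to zero.

Translations act continuously on the quadruple, with $U$ normalized again at $i$. The shift of the $h_k$ by $x/N$ replaces $S_N(z)$ by $S_N(z-x)+x/N$. Hence Eq.~\ref{tv} shows that the limiting quadruple is stationary.

For $x\notin\Pi$, Eq.~\ref{schur} and the argument principle show that the rescaled spectrum of $H_{j,x}$ converges to $\delta_x+\Pi_0+V_x$. We write
\begin{equation}
\Xi^!=\Pi_0+V_0
\end{equation}
for the other levels when $x=0$. The rank-one comparison passes to the limit and gives
\begin{equation}
\Xi(I)-2\le\Xi^!(I)\le\Xi(I)\qquad\text{for every closed bounded interval } I\ni0 .
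\label{interlace}
\end{equation}
In particular $\Xi^!$, like $\Pi$, has the density $\nu$.

We also need the weights of the eigenstates of $H_{j,x}$ at the site $j$. Up to a common factor, they form the measure whose Stieltjes transform is $1/(U_N(x)-U_N(z))$. This measure converges vaguely to $\sum_{x'\in V_x\cup\{x\}}\delta_{x'}/U'(x')$. Outside a countable set of values of $x$, the set $V_x\cup\{x\}$ does not meet $\Pi$. If $n$ labels the level at $x$, it follows that
\begin{equation}
\frac{|\phi_m(j)|^2}{|\phi_n(j)|^2}\longrightarrow
\begin{cases}U'(x)/U'(x')>0&\text{if }e_m\to x'\in V_x,\\
0&\text{if $e_m$ tends to a point of }\Pi_0 .\end{cases}
\label{ratios}
\end{equation}
So $V_x$ consists of the levels that share the site $j$ with the level $x$, and $\Pi_0$ of those that do not.

Below, limits in $N$ are exchanged with expectations without further comment. This is justified because $\rho\le\rho_0$ and all local counts have bounded moments.

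\subsection{Large-scale value of the self-energy}

Let $\mathcal I$ be the $\sigma$-field of translation-invariant events of the limiting quadruple. Let $f$ be continuous on $\overline{\C^+}$ and harmonic inside. Then $f(S(z))$ is the Poisson integral of the bounded stationary process $f(S(x))$. The mean ergodic theorem gives $f(S(iK))\to\E[f(S(0))|\mathcal I]$ in $L^2$ as $K\to\infty$.

With $f(w)=(w-i)/(w+i)$, we find that $S(iK)$ converges in probability to an invariant variable $\zeta\in\overline{\C^+}$, and that $\E[f(S(i))|\mathcal I]=f(\zeta)$. If $\zeta$ is on the boundary, then $|f(\zeta)|=1$, which forces $S\equiv\zeta$. If $\zeta\in\C^+$, then $S$ maps $\C^+$ into $\C^+$.

With $f=\tilde\rho$, we find that the energy average of the weight is
\begin{equation}
\lambda:=\tilde\rho(\zeta)=\E[\rho(S(0))\,|\,\mathcal I].
\label{lambda}
\end{equation}
Since $\rho$ is positive, $\lambda>0$ exactly when $S\not\equiv\infty$, and in that case $\rho(S(x))>0$ for almost every $x$.

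\subsection{Removal of the fluctuating weight}

When $S$ is not constant, the weight $\rho(S(0))$ fluctuates on the scale of the level spacing. It could then favor configurations with many close levels. The second of the following lemmas excludes this. Both are proved in Appendix \ref{app_lem}.

\medskip\noindent{\bf Lemma 1.} {\it $\E[\lambda\,|\,\Xi]=\nu$.}

\medskip\noindent{\bf Lemma 2.} {\it $\E[\rho(S(0))F(\Xi^!)]=\E[\lambda F(\Xi^!)]$ for every bounded continuous function $F$ of a configuration.}

\medskip
Let $\theta_x$ be the translation by $-x$. We take the limit of Eq.~\ref{tune} for a function of the spectrum alone, and use stationarity and Lemma 2. This gives
\begin{equation}
\E\sum_{x\in\Xi}F\big(x,\theta_x\Xi-\delta_0\big)=\int dx\;\E\left[\lambda\,F(x,\Xi^!)\right],
\label{palm}
\end{equation}
first for products of a compactly supported continuous function of $x$ and a bounded continuous function of the configuration. These determine the measures on both sides, so Eq.~\ref{palm} holds for all measurable $F\ge0$.

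\section{Application to level repulsion}
\label{sec_rep}

\subsection{Optimal Minami bound}

Let $f\ge0$ be a non-decreasing function on the integers, let $w\ge0$, and let $I=[0,L]$. Eqs.~\ref{palm} and \ref{interlace}, followed by Lemma 1, give
\begin{eqnarray}
\E[w(\nu)\,\cN f(\cN-1)]&=&\int_Idx\;\E\left[\lambda\,w(\nu)f(\Xi^!(I-x))\right]\nonumber\\
&\le&\int_Idx\;\E\left[\lambda\,w(\nu)f(\Xi(I-x))\right]=\E[w(\nu)\,\nu L\,f(\cN)] .
\end{eqnarray}
Taking falling factorials for $f$ proves Theorem 1 by induction. The same argument gives
\begin{equation}
R([0,s])\le s\qquad\text{for all } s>0.
\label{Rs}
\end{equation}

\subsection{Correlation at zero separation}

Since $\Pi_0$ is stationary and $\lambda$ is invariant, Eq.~\ref{palm} gives
\begin{equation}
R(J)\,\E\nu^2=r_0|J|+\E[\lambda\,\#(V_0\cap J)],\qquad r_a:=\E[\lambda\,\Pi_a([0,1])]\quad(a=0,1).
\label{decomp}
\end{equation}
Moreover $r_0+r_1=\E[\lambda\nu]=\E\nu^2$ by Lemma 1.

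For $J=[0,s]$ with $s\le1$, the last term of Eq.~\ref{decomp} divided by $s$ equals
\begin{equation}
\E\left[\frac\lambda s\int_0^1dx\;\#\big(V_x\cap[x,x+s]\big)\right].
\end{equation}
The map $U:\R\to\R\cup\{\infty\}$ is locally injective. By compactness the integral therefore vanishes, in each sample, once $s$ is small enough. By interlacing, the quantity in brackets is at most $\rho_0\,\Pi([0,2])$. Dominated convergence shows that $R_0$ exists, and that
\begin{equation}
R_0=\frac{r_0}{\E\nu^2},\qquad 1-R_0=\frac{r_1}{\E\nu^2},\qquad R(J)\ge R_0|J| .
\label{r0}
\end{equation}

Now write $O_{nm}(t)=\sum_j|\phi_n(j)|^2\min(1,t|\phi_m(j)|^2/|\phi_n(j)|^2)$. Eqs.~\ref{tune} and \ref{ratios}, with monotone convergence in $t$, give
\begin{eqnarray}
\lim_t\lim_N\E\sum^L_{n\ne m}O_{nm}(t)&=&\int_0^Ldx\;\E\big[\rho(S(x))\,\#(V_x\cap[0,L])\big],
\label{shared}\\
\lim_t\lim_N\E\sum^L_{n\ne m}(1-O_{nm}(t))&=&\int_0^Ldx\;\E\big[\rho(S(x))\,\Pi_0([0,L])\big].
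\label{unshared}
\end{eqnarray}
The count in Eq.~\ref{shared} differs from $\Pi_1([0,L])$ by at most two. By the ergodic theorem and Eq.~\ref{lambda}, the right side of Eq.~\ref{shared} is therefore $L^2(r_1+o(1))$. Hence $\overline O=r_1/\E\nu^2=1-R_0$. Together with the example of Appendix \ref{app_values}, this proves Theorem 2.

\subsection{Analysis of the two extreme cases}

We prove Theorem 3. Clearly (a) implies (b). We have $\E[\cN(\cN-1)]=2\,\E\nu^2\int_0^LR([0,s])ds$. So (b) and Eq.~\ref{Rs} force $R([0,s])=s$ for almost every $s\le L$, which gives (c).

Assume (c). For every closed bounded interval $I\ni0$,
\begin{equation}
\E[\lambda\,\Xi^!(I)]\ge r_0|I|=|I|\,\E\nu^2=\E[\lambda\,\Xi(I)] .
\end{equation}
With Eq.~\ref{interlace} this shows that $\Xi^!=\Xi$ almost surely on $\{\lambda>0\}$. By Lemma 1, Eq.~\ref{palm} becomes
\begin{equation}
\E\sum_{x\in\Xi}F(x,\Xi-\delta_x)=\int dx\;\E[\nu F(x,\Xi)] .
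\end{equation}
Since $F$ may contain any function of the density, this identity also holds conditionally on $\nu$. It is the Mecke equation, which characterizes the Poisson process of intensity $\nu$ (Theorem 4.1 of \cite{lp}). Thus (c) implies (a).

Under (c) we also have $r_1=0$. So on $\{\lambda>0\}$ the function $U$ has no pole and the sets $V_x$ are empty, and Eq.~\ref{shared} vanishes. Every subsequence contains one to which this argument applies, so (d) holds along the whole sequence. Conversely, $O_{nm}(t)\le tO_{nm}(1)$, so (d) gives $\overline O=0$ and hence (c).

Finally, $R_0=0$ means that $\Pi_0$ is empty on $\{\lambda>0\}$. This is equivalent to the vanishing of Eq.~\ref{unshared} for every $L$, and the proof is complete.

\subsection{Consequence for delocalized eigenstates}

Fix $A>0$, and let $f_n(j)$ be equal to $|\phi_n(j)|^2$ when this number is at most $A/N$, and to zero otherwise. The extended weight carried by the levels in $[0,L]$ is $M_L=\sum_{e_n\in[0,L]}\sum_jf_n(j)$. The Cauchy--Schwarz inequality gives
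\begin{equation}
\sum^L_{n\ne m}O_{nm}(1)\ge\frac NA\sum^L_{n\ne m}\sum_jf_n(j)f_m(j)\ge\frac{M_L^2}{A}-M_L .
\end{equation}
Let $m_A=\limsup_N\E M_1$. Along a subsequence that attains it, $\E M_L\to m_AL$ for integer $L$ by Eq.~\ref{tv}. Theorem 2 then yields
\begin{equation}
R_0\le1-\frac{m_A^2}{A\,\E\nu^2}.
\label{deloc}
\end{equation}
Poisson statistics therefore requires $m_A=0$ for every $A$. At most $N/A$ sites have $|\phi_n(j)|^2>A/N$, so the eigenstates must then concentrate on $o(N)$ sites.

\section{Application to the Density Correlation matrix}
\label{sec_y}

We now prove the first part of Theorem 4; the second part is in Appendix \ref{app_counter}. The difficulty is that $Y_{nn}$ may be dominated by sites that carry a vanishing part of the norm, and Theorem 3 says nothing about these sites. We control them by analyticity in the energy.

\subsection{The eigenstate as an analytic function of the energy}

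For the random site $j$, let $\psi(z)=G(z)|j\rangle/G_{jj}(z)$. It does not depend on $h_j$. For real $x\notin\Pi_N$ it is the unnormalized eigenstate of $H_{j,x}$ at the level $x$. With $P(z)=\det(NH^{(j)}-z)$, the vector $P\psi$ has polynomial entries. So $\ln\|P\psi\|_4$ is subharmonic, and
\begin{equation}
\mu_N=\frac1{2\pi}\Delta\ln\|P\psi\|_4=\Pi_N+\frac1{2\pi}\Delta\ln\|\psi\|_4
\end{equation}
is a positive measure on $\C$. We claim that $\mu_N(D_a)$ is tight for every disc $D_a=\{|z|<a\}$.

For non-real $z$ the resolvent identity gives $\|\psi(z)\|_2^2=N\Im S_N(z)/\Im z$. By Eq.~\ref{herglotz},
\begin{equation}
\frac1{1+|z|}\le\frac{\|\psi(z)\|_2}{\|\psi(i)\|_2}
=\left(\int\frac{1+p^2}{|p-z|^2}d\sigma_N(p)\right)^{1/2}\le1+\frac{1+|z|}{|\Im z|}.
\end{equation}
In addition $N^{-1/4}\|\psi\|_2\le\|\psi\|_4\le\|\psi\|_2$. Put $T=N^{1/4}$. We test $\mu_N$ against a smooth cutoff that equals one on $D_T$, is supported in $D_{2T}$, and has Laplacian $O(T^{-2})$. This gives
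\begin{equation}
\mu_N(D_T)\le\Pi_N([-2T,2T])+C\ln N ,
\end{equation}
and therefore $\E\mu_N(D_T)\le CT$. The disc $D_T$ contains of order $T/a$ disjoint real translates of $D_a$. By Eq.~\ref{tv} their masses have the same law up to $o(1)$ in total variation. Markov's inequality gives $\PP(\mu_N(D_a)>M)\le Ca/M+o(1)$, which is the claim.

We may thus include the variables $\mu_N(D_a)$, for integer $a$, in the Skorokhod representation. Each of them is then almost surely bounded in $N$.

\subsection{Non-Poisson statistics forces a positive ratio}

Suppose that $\Xi$ is not Poisson, so that $r_1>0$. A non-empty stationary point process is infinite. Hence for some integer $L$, with positive probability, $\lambda>0$ and $U$ has three consecutive poles $p_1<p_2<p_3$ in $(0,L)$. Fix such a sample. The constants below may depend on it, but not on $N$.

Let $\tau:(p_1,p_2)\to(p_2,p_3)$ be the homeomorphism defined by $U(\tau(x))=U(x)$. For almost every $x$, the tuned Hamiltonian has for large $N$ a level $\tau_N(x)\to\tau(x)$ with eigenstate $\psi(\tau_N(x))$. Let $y_N(x)$ be the ratio $y_{nm}$ for the pair of levels $x$ and $\tau_N(x)$, and zero when $\tau_N(x)$ is not defined.

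By the Riesz decomposition on $D_{4L}$, we can multiply $P\psi$ by a holomorphic scalar function without zeros and obtain a vector $f$ such that
\begin{equation}
\ln\|f(z)\|_4=\int_{D_{4L}}\ln|z-w|\,d\mu_N(w).
\end{equation}
Scalar factors do not change $y_N$. Since the mass is bounded, $\|f\|_4\le C$ on $D_{4L}$. Averaging over $D_1$ shows that $\|f(z_N)\|_4\ge c$ at some point $z_N\in D_1$.

Let $a_k=\max_{|z|\le3L}|f_k(z)|$. The submean inequality gives $\sum_ka_k^4\le C$. Call the site $k$ \emph{good} if $|f_k(z_N)|\ge\delta a_k>0$. For $\delta$ small and independent of $N$, the other sites contribute at most $c^4/2$ to $\|f(z_N)\|_4^4$. Hence $\sum_{k\ \rm good}a_k^4\ge c^4/2$.

For any sequence of good sites, Montel's theorem gives a subsequence along which $f_k/a_k$ converges locally uniformly in $D_{3L}$ to a holomorphic function $g\not\equiv0$. The product $\rho(S(x))|g(x)g(\tau(x))|^2$ is positive for almost every $x$. By Fatou's lemma, for large $N$ and uniformly over the good sites,
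\begin{equation}
\int_{p_1}^{p_2}dx\,\rho(S_N(x))\,|f_k(x)|^2|f_k(\tau_N(x))|^2\ge c'a_k^4 .
\end{equation}
Summing over $k$ and using $\|f\|_4\le C$, we get $\liminf_N\int_{p_1}^{p_2}\rho(S_N(x))y_N(x)dx>0$. By Eq.~\ref{tune} and Fatou's lemma again, $\liminf_N\E\sum^L_{n\ne m}y_{nm}>0$ along our subsequence. This proves the first part of Theorem 4.

\section{Conclusion}
\label{sec_concl}

For Gaussian Anderson models with arbitrary hopping, the Poisson process maximizes the factorial moments among all limiting level statistics of given density. It is reached exactly when nearby eigenstates live on disjoint sets of sites, and this can be detected on the single number $R_0=1-\overline O$. The results hold at any fixed energy, including a mobility edge. There they show that $P(0)=0$ is equivalent to nearby eigenstates being comparable on almost all of their weight.

Concerning Eq.~\ref{monthus}, the prediction that $\beta_{nm}\to0$ for all nearby pairs leads to Poisson statistics is correct. No implication from positive $\beta_{nm}$ to level repulsion can hold for all hopping matrices, since $\beta_{nm}\to\infty$ is compatible with Poisson statistics. An overlap that is linear in the probability densities, such as $O_{nm}$, does not have this defect.

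We have not determined the rate at which $P(s)$ vanishes when $R_0=0$, nor the value of $\overline O$ for the cubic lattice outside the localized regime. The proof of Lemma 2 also uses that $\rho$ is positive everywhere, so it does not cover the box distribution.

\appendix

\section{Proof of the two lemmas}
\label{app_lem}

Write $u_k=\Im G_{kk}(z)$, with $\eta=\Im z$. By Eq.~\ref{poisson}, the average of $u_k$ over $h_k$ is $\pi\tilde\rho(S_k(z))\le\pi\rho_0$. We use the Ward identities
\begin{equation}
\frac\eta N\sum_k|G_{jk}(z)|^2=\frac\eta N\sum_k|G_{kj}(z)|^2=u_j .
\label{ward}
\end{equation}
If $G'$ is the resolvent after a change of one on-site energy, then $G(iK)-G'(iK)$ has rank at most one and norm at most $2N/K$. Therefore
\begin{equation}
\frac1N\sum_k|G_{kk}(iK)-G'_{kk}(iK)|\le\frac2K .
\label{rank}
\end{equation}

\subsection{Proof of Lemma 1}

Take $z=iK$, and set $X_k=u_k/\pi-\tilde\rho(S_k(iK))$ and $X=N^{-1}\sum_kX_k$. Let $X^{(j)}$ be the value of $X$ when $h_j$ is set to zero.

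Recall that $S_k=h_k-1/G_{kk}$. The function $(h,w)\mapsto\tilde\rho(h-1/w)$ is uniformly continuous on $[-M,M]\times\overline{\C^+}$. So for all $\delta,M>0$, Eq.~\ref{rank} gives
\begin{equation}
|X-X^{(j)}|\le\delta+\frac{C_{\delta,M}}K+\frac{\rho_0}N\#\{k\ne j:|h_k|>M\}.
\end{equation}
The right side does not depend on $h_j$.

Let $\varphi(x)=\max(-1,\min(1,x))$. Under the average over $h_j$, the variable $X_j$ has mean zero and absolute mean at most $2\rho_0$. Hence
\begin{equation}
\E\min(X^2,|X|)=\frac1N\sum_j\E\left[X_j\big(\varphi(X)-\varphi(X^{(j)})\big)\right]
\le2\rho_0\left(\delta+\frac{C_{\delta,M}}K+\rho_0\PP(|h_1|>M)\right).
\end{equation}
Thus $\E|X|\to0$ as $K\to\infty$, uniformly in $N$.

Now $N^{-1}\sum_ku_k=\sum_nK/(e_n^2+K^2)$, and the tails of this sum are uniformly small in mean by Eq.~\ref{minami}. For bounded continuous $F$, letting $N\to\infty$ in $\E[XF(\Xi_N)]$ gives
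\begin{equation}
\E\left[\tilde\rho(S(iK))F(\Xi)\right]-\E\left[F(\Xi)\int\frac{K\,d\Xi(x)}{\pi(x^2+K^2)}\right]\longrightarrow0\qquad(K\to\infty).
\end{equation}
By the ergodic theorem the two terms tend to $\E[\lambda F(\Xi)]$ and $\E[\nu F(\Xi)]$. This proves Lemma 1.

\subsection{Proof of Lemma 2}

Let $b(h,w)$ be a real smooth function with compact support in $\R\times\C^+$. Put $g(h,w)=\rho(h)b(h,w)$, and let $\tilde g(\cdot,w)$ be its harmonic extension in the first variable. We assume the centering condition
\begin{equation}
\tilde g(w,w)=0\qquad\text{for all } w .
\label{center}
\end{equation}
We will show that
\begin{equation}
\E\left[g(S(0),\zeta)F(\Xi^!)\right]=0 .
\label{goal}
\end{equation}

This is sufficient. Indeed, take smooth compactly supported cutoffs $\chi_1$ on $\R$ and $\chi_2$ on $\C^+$, and choose
\begin{equation}
g(h,w)=\chi_1(h)\chi_2(w)\left(\rho(h)-\frac{\widetilde{\chi_1\rho}(w)}{\tilde\chi_1(w)}\right).
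\end{equation}
Then Eq.~\ref{center} holds, $b=g/\rho$ is admissible, and $|g|\le\rho_0$. As the cutoffs increase to one, $g(S(0),\zeta)$ tends to $\rho(S(0))-\lambda$ on $\{\zeta\in\C^+\}$. On the complementary event both quantities vanish, because $S\equiv\zeta$.

To prove Eq.~\ref{goal}, introduce the diagonal matrix $B$ with entries $b_k=b(h_k,S_k(iK))$. For $z=x+i\eta$ let
\begin{equation}
Q(z)=\frac\eta{N^2}{\rm Tr}\left(G(z)BG(z)^*B\right)=\frac1N\sum_jb_ju_j\sum_kp_{jk}b_k,
\qquad p_{jk}=\frac{\eta|G_{jk}(z)|^2}{Nu_j}.
\label{Q}
\end{equation}
By Eq.~\ref{ward}, $\sum_kp_{jk}=1$, and so $\E|Q|\le C$. Here and below, constants depend on $b$ and $W$ only. Since $u_j=|G_{jj}|^2\Im S_j$, the number $p_{jk}$ does not depend on $h_j$.

\medskip\noindent{\it Step 1: truncation.} Fix $M>1$, and discard from Eq.~\ref{Q} the terms with $Np_{jk}>4\eta M^3$. We bound their total contribution.

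Consider first the terms with $u_k>M$. For them $\Im S_k(z)\le1/M$. Let $\mathcal K\subset\C^+$ be the projection of the support of $b$. We sum over $j$ with Eq.~\ref{ward} and then average over $h_k$. The mean contribution is at most
\begin{equation}
C\,\PP\big(S_N(iK)\in\mathcal K,\ \Im S_N(z)\le1/M\big).
\end{equation}
This vanishes when $N\to\infty$, then $K\to\infty$, then $M\to\infty$, because $S(z)\in\C^+$ whenever $\zeta\in\C^+$.

Consider next the terms with $u_k\le M$, and let $\widehat G=G(z+iM\eta)$. The resolvent identity, the inequality $\|\widehat G|k\rangle\|\le\|G|k\rangle\|$ and Eq.~\ref{ward} give
\begin{equation}
|G_{jk}-\widehat G_{jk}|^2\le M^2u_ju_k\le M^3u_j .
\end{equation}
A discarded term has $|G_{jk}|^2>4M^3u_j$, and hence $|G_{jk}|\le2|\widehat G_{jk}|$. By Eq.~\ref{ward} for $\widehat G$, these terms contribute at most $C/M$ in mean.

\medskip\noindent{\it Step 2: centering.} In the row $j$ of the remaining sum, replace each $b_k$ by its value $b_k^{(j)}$ at $h_j=0$. The variable $b_k$ is a smooth compactly supported function of $(h_k,G_{kk}(iK))$. So by Eq.~\ref{rank} the mean error is at most $C\eta M^3(K^{-1}+N^{-1})$.

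The sum over $k$ is now bounded by $\|b\|_\infty$ and independent of $h_j$. By Eq.~\ref{poisson}, the average of $b_ju_j$ over $h_j$ equals $\pi\tilde g(S_j(z),S_j(iK))$. The function $\tilde g$ is continuous on $\overline{\C^+}\times\overline{\C^+}$. Letting $N$, then $K$, then $M$ tend to infinity, and using stationarity, we obtain for every $x$
\begin{equation}
\limsup_{K\to\infty}\limsup_{N\to\infty}|\E Q(x+i\eta)|\le\epsilon(\eta):=C\,\E|\tilde g(S(i\eta),\zeta)| .
\label{Qsmall}
\end{equation}
Since $S(i\eta)\to\zeta$, Eq.~\ref{center} gives $\epsilon(\eta)\to0$ as $\eta\to\infty$.

\medskip\noindent{\it Step 3: diagonal matrix elements.} Let $B_{nm}=\langle\phi_n|B|\phi_m\rangle$ and $\ell_T(x)=T/(\pi(x^2+T^2))$. For $T>\eta$, partial fractions give
\begin{equation}
\int dx\,\ell_{T-\eta}(x)Q(x+i\eta)=\eta\sum_{n,m}|B_{nm}|^2\,
\frac{\omega\Re A_{nm}+2\eta\Im A_{nm}}{\omega^2+4\eta^2},
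\end{equation}
where $\omega=e_m-e_n$ and $A_{nm}=(e_n-iT)^{-1}-(e_m+iT)^{-1}$. We have $\Im A_{nm}>0$ and $|\Re A_{nm}|\le|\omega|/(|e_n-iT||e_m-iT|)$. Among the terms with $\Im A_{nm}$ we keep only those with $n=m$. The right side is then at least
\begin{equation}
\pi\sum_n\ell_T(e_n)B_{nn}^2-\eta\|b\|_\infty^2\sum_n\frac1{e_n^2+T^2}.
\end{equation}
With Eq.~\ref{Qsmall} and Eq.~\ref{minami} for $k=1$, this gives
\begin{equation}
\limsup_K\limsup_N\E\sum_n\ell_T(e_n)B_{nn}^2\le\epsilon(\eta)+\frac{C\eta}T .
\label{que}
\end{equation}

\medskip\noindent{\it Step 4: conclusion.} Since $B_{nn}=\sum_jb_j|\phi_n(j)|^2$, Eq.~\ref{tune} and stationarity show that, for every $T$,
\begin{equation}
\lim_K\lim_N\E\sum_n\ell_T(e_n)B_{nn}F(\theta_{e_n}\Xi_N-\delta_0)=\E\left[g(S(0),\zeta)F(\Xi^!)\right].
\end{equation}
By the Cauchy--Schwarz inequality and Eq.~\ref{que}, the square of the left side is at most $\rho_0\|F\|_\infty^2(\epsilon(\eta)+C\eta/T)$. Letting $T\to\infty$ and then $\eta\to\infty$ proves Eq.~\ref{goal}.

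\section{Examples}
\label{app_ex}

\subsection{A solvable block}

We use the one-particle Hamiltonian of the Russian doll model \cite{doll}. In rescaled units it reads $\mathcal H_{jk}=v_j\delta_{jk}+i\gamma\,{\rm sgn}(j-k)$, with $v_j=Nh_j$ and $\gamma>0$.

Adding $\pm i\gamma$ to all the entries makes the matrix triangular, and the determinant is affine under this rank-one change. So $\det(\mathcal H-e)=\Re\prod_j(v_j-e+i\gamma)$. The levels are the solutions of $\Theta(e)\in\frac\pi2+\pi\mathbb Z$, where
\begin{equation}
\Theta(e)=\sum_j\arg(v_j-e+i\gamma),\qquad
|\phi_n(j)|^2=\frac{\partial e_n}{\partial v_j}=\frac1{\Theta'(e_n)}\,\frac\gamma{(v_j-e_n)^2+\gamma^2}.
\label{doll}
\end{equation}
The number of levels in an interval differs from the increment of $\Theta/\pi$ by at most one.

\subsection{All values of $R_0$}
\label{app_values}

Take one block with $\gamma=1$ on $\lfloor pN\rfloor$ sites, where $0\le p\le1$, and leave the other sites isolated. Then $\|H_0\|\le1$.

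The quantity $(\Theta(L)-\Theta(0))/\pi$ is a sum of independent variables in $[0,1]$. Its mean tends to $p\rho_0L$, and its variance is at most its mean. So the block has the deterministic density $p\rho_0$, and $\nu=\rho_0$.

For two levels of the block in $[0,L]$, Eq.~\ref{doll} gives $|\phi_n(j)|^2\le(1+L)^4|\phi_m(j)|^2$ at every site. Hence $O_{nm}(t)=1$ for $t\ge(1+L)^4$. All other pairs have zero overlap. Thus $\overline O=p^2$ and $R_0=1-p^2$, which covers $[0,1]$.

\subsection{Poisson statistics with $y_{nm}\to1$}
\label{app_counter}

\noindent{\it A Poisson model with small $Y_{nn}$.} Take $\sqrt N$ independent blocks of $\sqrt N$ sites each, with $\gamma=N^{3/4}$. For $|e_n|\le\gamma/2$, Eq.~\ref{doll} bounds $|\phi_n(j)|^2$ by two divided by the number of sites of the block with $|v_k|\le\gamma/2$. By the Chernoff bound, with probability tending to one this number is at least $cN^{1/4}$ in every block. So all these states have $\|\phi_n\|_4\le CN^{-1/16}$.

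The mean number of levels in $[-\gamma/4,\gamma/4]$ is at least $c\gamma-\sqrt N$. Hence some unit interval in this range contains on average at least $c/2$ levels, and we move the origin of energies there.

By Eq.~\ref{minami} applied to one block, a given block has a level in a fixed window with probability $O(N^{-1/2})$, and two levels with probability $O(N^{-1})$. The blocks are independent, so along a subsequence their superposition converges to a Poisson process. Its intensity is deterministic, constant by stationarity, and positive.

\medskip\noindent{\it Addition of rare sites.} Let $K=\ln N$. Add $\lfloor N/K\rfloor$ new sites $\ell$, with their own Gaussian energies $v_\ell=Nh_\ell$. In rescaled units, couple every old site $j$ to every new site with the amplitude $\xi_j/K$, where $\xi$ is a standard complex Gaussian vector. The number of sites changes by a factor $1+o(1)$, which does not affect the limit.

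The coefficients $c_m=\langle\phi_m|\xi\rangle$ are independent standard complex Gaussians, independent of the levels. Put
\begin{equation}
\Sigma(e)=\sum_\ell\frac1{e-v_\ell},\qquad \Phi(e)=\sum_m\frac{|c_m|^2}{e-e_m},\qquad
\Phi_n(e)=\Phi(e)-\frac{|c_n|^2}{e-e_n}.
\end{equation}
The coupling multiplies the characteristic polynomial by $1-K^{-2}\Sigma(e)\Phi(e)$.

Fix a bounded window. The following bounds hold in probability.
\begin{itemize}
\item The smallest $|v_\ell|$ is of order $K$, and $\sum_\ell v_\ell^{-2}=O(K^{-2})$. Since the signs of the $v_\ell$ are independent and symmetric, $\Sigma(0)=O(K^{-1})$. Hence $\Sigma=O(K^{-1})$ on a complex neighborhood of the window.
\item The old levels in the window are bounded in number and their gaps are bounded below, by Eq.~\ref{minami}. Their coefficients $|c_n|$ are bounded above and below.
\item By Eq.~\ref{minami} for $k=1$, we have $\Phi=O(\ln N)$ at a fixed distance from the old levels. Near $e_n$ we have $\Phi_n=O(\ln N)$ and $\sum_{m\ne n}|c_m|^2|e-e_m|^{-2}=O(1)$.
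\end{itemize}
By Rouch\'e's theorem there is exactly one new level $e$ near each $e_n$, and no other. It solves $(e-e_n)(1-K^{-2}\Sigma\Phi_n)=K^{-2}\Sigma|c_n|^2$, so $e-e_n=O(K^{-3})$. The limiting level statistics is therefore unchanged.

The corresponding unnormalized eigenvector has the following components on the old and on the new sites:
\begin{equation}
\phi^{\rm old}=\phi_n+\frac{e-e_n}{c_n}\sum_{m\ne n}\frac{c_m\phi_m}{e-e_m},\qquad
\phi^{\rm new}(\ell)=\frac{\langle\xi|\phi^{\rm old}\rangle}{K(e-v_\ell)}
=-\frac{\overline{c_n}}{Kv_\ell}\,(1+o(1)),
\end{equation}
where the $o(1)$ is uniform in $\ell$. The first part has $\ell^4$ norm $O(N^{-1/16}+K^{-3})$, while the second has $\ell^4$ norm of order $K^{-2}$. Up to a scalar factor and a vanishing relative error in $\ell^4$, all the eigenstates in the window thus coincide with the single vector $(1/v_\ell)_\ell$.

Hence $y_{nm}\to1$ in probability for all pairs in the window, and Eq.~\ref{minami} upgrades this to the convergence in mean stated in Theorem 4. By Fubini's theorem and a diagonal argument over the windows, $\xi$ can be fixed to a deterministic vector for each $N$. The new sites carry a vanishing fraction of the norm, in agreement with Theorem 3.

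\end{document}
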